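# SPEEDY CATEGORICAL POLICY EVALUATION AS AVERAGING AND A SHORT COMPLEXITY ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speedy Categorical Policy Evaluation estimates the return distributions of a fixed policy from sampled transitions. Böck and Heitzinger proved a PAC bound for its error in the Cramér distance. In this work, a short proof of that bound is given, under the same assumptions and with a smaller constant. The output of the algorithm is the plain average of a sequence obtained by applying the sampled Bellman operators one after another. Its Bellman residual therefore telescopes to a martingale plus one boundary term, and the Hoeffding–Azuma inequality at the final time finishes the proof. A multi-step version of the same argument removes one factor of the effective horizon from the sample complexity.

**Key words.** Distributional reinforcement learning, Speedy Q-learning, iterate averaging, Bellman residual, PAC bounds.

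**AMS subject classifications.** 68Q25, 68Q32, 68T05.

## 1. Introduction.

Distributional reinforcement learning (DRL) aims to learn the law of the return. Bellemare et al. [4] represented this law by weights on a fixed grid, and Rowland et al. [14] showed that the resulting projected Bellman operator contracts the Cramér distance. Böck and Heitzinger [5] combined this representation with the Speedy Q-learning rule of Azar et al. [2]. Their main theorem is a probably-approximately-correct (PAC) bound for the resulting algorithm, Speedy Categorical Policy Evaluation (SCPE).

The proof in [5] relates each iterate to the Bellman update of the *previous* iterate. Errors must then be propagated through the whole run, and the noise must be controlled at all times simultaneously. In this work, the last iterate is written as an average and compared with *its own* Bellman update. No error recursion arises, and the noise is needed at one time only. The only result used without proof is the scalar Hoeffding–Azuma inequality.

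Section 2 fixes the notation and reviews earlier work, and Section 3 states the results. The short proof is given in Section 4. Section 5, which is not needed for that proof, derives the sharper dependence on the horizon.

## 2. Background.

**2.1. Distributional Reinforcement Learning.** Let $\langle\mathcal X,\mathcal A,r,p\rangle$ be a Markov decision process with $n:=|\mathcal X\times\mathcal A|<\infty$ and discount factor $0\le\gamma<1$, and fix a policy $\pi$. Sampling is synchronous: in round $k=0,1,\dots$, independently of the earlier rounds, each pair $(x,a)$ receives samples

$$x_k'\sim p(\cdot|x,a),\qquad a_k'\sim\pi(\cdot|x_k'),\qquad r_k\sim r(\cdot|x,a,x_k').$$

For a family $\eta=(\eta^{(x,a)})$ of distributions on $\mathbb R$, the sampled Bellman update $(\mathcal T_k^\pi\eta)^{(x,a)}$ is the image of $\eta^{(x_k',a_k')}$ under $z\mapsto r_k+\gamma z$. Its expectation defines the Bellman operator $\mathcal T^\pi$.

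**2.2. Categorical DRL.** Fix atoms $z_1<\dots<z_N$. A *table* $\nu$ is a family $\nu^{(x,a)}=\sum_i c_i^{(x,a)}\delta_{z_i}$ with real weights, that is, a vector in $\mathbb R^{nN}$. The tables that consist of probability distributions form a compact convex set $\mathcal P$. Let $\Phi$ be the set of the $nN$ linear functionals

$$\nu\mapsto F_{\nu^{(x,a)}}(z_i)=c_1^{(x,a)}+\dots+c_i^{(x,a)},$$

where $F$ denotes the cumulative distribution function. Each $f\in\Phi$ maps $\mathcal P$ into $[0,1]$.

The Cramér distance on $\mathcal P$ is $\bar\ell_2(\eta,\eta')=\|\eta-\eta'\|$, with the seminorm

$$\|\nu\|:=\max_{(x,a)}\Big(\sum_{i<N}(z_{i+1}-z_i)F_{\nu^{(x,a)}}(z_i)^2\Big)^{1/2}\le\sqrt{z_N-z_1}\,\max_{f\in\Phi}|f(\nu)|. \tag{2.1}$$

In particular, $\mathcal P$ has diameter at most $\sqrt{z_N-z_1}$.

The categorical projection $\Pi_{\mathcal C}$ preserves total mass and, for $i<N$, sets $F_{\Pi_{\mathcal C}\mu}(z_i)$ equal to the mean of $F_\mu$ over $[z_i,z_{i+1}]$. We abbreviate

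$$B_k:=\Pi_{\mathcal C}\mathcal T_k^\pi,\qquad B:=\Pi_{\mathcal C}\mathcal T^\pi=\mathbb E[B_k].$$

The $B_k$ are independent random linear maps on tables. They map $\mathcal P$ into itself, and hence so does $B$.

As in [5], we use the contraction property of Rowland et al. [14, Proposition 2],

$$\|B\eta-B\eta'\|\le\sqrt\gamma\,\|\eta-\eta'\|,\qquad \eta,\eta'\in\mathcal P. \tag{2.2}$$

We recall its proof for completeness. Put $\nu:=\eta-\eta'$. If $\gamma=0$, then $B_k\nu=0$. Otherwise, Jensen's inequality on each interval $[z_i,z_{i+1}]$ gives

$$\sum_{i<N}(z_{i+1}-z_i)F_{(B_k\nu)^{(x,a)}}(z_i)^2\le\int_{\mathbb R}F_{\nu^{(x_k',a_k')}}\Big(\frac{z-r_k}{\gamma}\Big)^2\mathrm dz\le\gamma\|\nu\|^2 .$$

Thus $\|B\nu\|\le\mathbb E\|B_k\nu\|\le\sqrt\gamma\|\nu\|$. The unique fixed point of $B$ in $\mathcal P$ is denoted by $\eta_{\mathcal C}$.

**2.3. Averaging and Sample Complexities.** Expressing the residual of an averaged iterate through a martingale is a classical device in linear stochastic approximation; see Polyak and Juditsky [13] and, for constant step sizes, Mou et al. [11]. Flammarion and Bach [6] rewrote averaging as a momentum recursion for quadratic problems. The Markov chains generated by iterating sampled Bellman operators were studied by Amortila et al. [1] and by Gupta et al. [7], who proved a law of large numbers for their time averages. Section 4 applies these ideas to SCPE.

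Following [5], Mayer [10] compared the Hoeffding, Bernstein, and Bennett inequalities as means of tightening Cramér bounds in this setting. Rowland et al. [15] and Peng et al. [12] obtained near-minimax rates in the 1-Wasserstein distance, for a model-based method and for categorical temporal-difference learning, respectively. Kaya and Hashemi [9] analysed the asynchronous form of the latter. These three works concern other algorithms and do not yield the bound of [5]. We know of no earlier proof of that bound that is shorter than the original.

## 3. Speedy Categorical Policy Evaluation (SCPE).

With $\alpha_k:=1/(k+1)$, the update rule of SCPE is

$$\eta_{k+1}=\eta_k+\alpha_k(B_k\eta_{k-1}-\eta_k)+(1-\alpha_k)(B_k\eta_k-B_k\eta_{k-1}),\qquad k\ge0. \tag{3.1}$$

The hypotheses are those of [5].

**ASSUMPTION 1.** *In the setting of Section 2, no reward exceeds $R_{\max}>0$ in absolute value, and the extreme atoms are $z_1=-V_{\max}$ and $z_N=V_{\max}$, where*

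$$\beta:=\frac1{1-\gamma},\qquad V_{\max}:=\beta R_{\max},\qquad\bar\beta:=\frac1{1-\sqrt\gamma}.$$

*The tables $\eta_k$ follow (3.1) from a given $\eta_{-1}=\eta_0\in\mathcal P$.*

Throughout, $T\ge1$ is an integer, $0<\delta<1$, and

$$L:=\log\frac{2nN}{\delta}.$$

The first assertion below is [5, Theorem 3.1].

**THEOREM 3.1.** *If Assumption 1 is satisfied, then with probability at least $1-\delta$,*

$$\bar\ell_2(\eta_{\mathcal C},\eta_T)\le\sqrt{2V_{\max}}\,\bar\beta\left(\frac{\sqrt\gamma}{T}+\sqrt{\frac{2L}{T}}\right).$$

*This remains true when the second summand is halved.*

A variant of the proof replaces $\bar\beta$ by its square root in the leading term.

**THEOREM 3.2.** *If Assumption 1 is satisfied, then with probability at least $1-\delta$,*

$$\bar\ell_2(\eta_{\mathcal C},\eta_T)\le\sqrt{2V_{\max}}\left(\frac{\sqrt\gamma\,\bar\beta}{T}+\sqrt{\frac{2\bar\beta L}{T}}\right).$$

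**COROLLARY 3.3.** *If Assumption 1 is satisfied, $0<\epsilon\le\sqrt{V_{\max}}$, and $T\ge6.53\,\bar\beta V_{\max}L/\epsilon^2$, then $\bar\ell_2(\eta_{\mathcal C},\eta_T)\le\epsilon$ with probability at least $1-\delta$.*

Theorem 3.1 is proved in Section 4, and the other two statements in Section 5.

Each round uses $n$ transitions, and $\bar\beta\le2\beta$. For fixed $R_{\max}$, Corollary 3.3 therefore gives the sample complexity $\tilde{\mathcal O}(n\beta^2/\epsilon^2)$ in the Cramér distance, compared with $\tilde{\mathcal O}(n\beta^3/\epsilon^2)$ in [5]. By the Cauchy–Schwarz inequality, the 1-Wasserstein distance is at most $\sqrt{2V_{\max}}$ times the Cramér distance. Hence $\tilde{\mathcal O}(n\beta^3/\epsilon^2)$ samples suffice to approximate $\eta_{\mathcal C}$ in that metric. This is the order obtained for other algorithms in [12, 15], whereas the comparison in [12] lists SCPE with $\beta^4$.

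## 4. Analysis.

Let $\mathcal F_k$ be the $\sigma$-field generated by $B_0,\dots,B_{k-1}$. It is trivial for $k\le0$.

**4.1. Step 1: Averaging.**

**LEMMA 4.1.** *Let $\xi_0:=\eta_0$ and $\xi_{k+1}:=B_k\xi_k$. Then*

$$\eta_T=\frac1T\sum_{k=1}^T\xi_k,$$

*and all $\xi_k$ and $\eta_T$ lie in $\mathcal P$.*

*Proof.* Multiplying (3.1) by $k+1$ gives

$$(k+1)\eta_{k+1}-k\eta_k=B_k\big(k\eta_k-(k-1)\eta_{k-1}\big).$$

The bracket equals $\eta_0$ for $k=0$. Hence $\xi_k=k\eta_k-(k-1)\eta_{k-1}$ for all $k$, and summation yields the formula. The last claim holds because $\mathcal P$ is convex and preserved by each $B_k$. ∎

**4.2. Step 2: Bellman Residual.** Define $M:=\sum_{k=1}^T(\xi_k-B\xi_{k-1})$.

**LEMMA 4.2.** *For every realisation of the samples,*

$$\|\eta_T-\eta_{\mathcal C}\|\le\frac{\sqrt{2V_{\max}}\,\bar\beta}{T}\Big(\sqrt\gamma+\max_{f\in\Phi}|f(M)|\Big).$$

*Proof.* Since $B\eta_{\mathcal C}=\eta_{\mathcal C}$, the triangle inequality and (2.2) give $\|\eta_T-\eta_{\mathcal C}\|\le\|\eta_T-B\eta_T\|+\sqrt\gamma\|\eta_T-\eta_{\mathcal C}\|$. This is the usual a posteriori estimate for a contraction,

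$$\|\eta_T-\eta_{\mathcal C}\|\le\bar\beta\,\|\eta_T-B\eta_T\|. \tag{4.1}$$

By Lemma 4.1 and the linearity of $B$,

$$T(\eta_T-B\eta_T)=\sum_{k=1}^T(\xi_k-B\xi_k)=M+(B\xi_0-B\xi_T). \tag{4.2}$$

By (2.1) and (2.2), we have $\|M\|\le\sqrt{2V_{\max}}\max_f|f(M)|$ and $\|B\xi_0-B\xi_T\|\le\sqrt\gamma\sqrt{2V_{\max}}$. ∎

**4.3. Step 3: Concentration and Proof of Theorem 3.1.** We use the following standard form of the Hoeffding–Azuma inequality.

**LEMMA 4.3** (Hoeffding–Azuma inequality [3, 8]). *Let $Y_1,\dots,Y_T$ take values in $[0,1]$ and be adapted to a filtration $(\mathcal G_k)_{k\ge0}$. Then $S:=\sum_{k=1}^T(Y_k-\mathbb E[Y_k|\mathcal G_{k-1}])$ satisfies*

$$\mathbb E[e^{\lambda S}]\le e^{\lambda^2T/8}\quad(\lambda\in\mathbb R),\qquad\text{and hence}\qquad\mathbb P(|S|>t)\le2e^{-2t^2/T}\quad(t>0).$$

*Proof of Theorem 3.1.* The table $\xi_{k-1}$ is $\mathcal F_{k-1}$-measurable, and $B_{k-1}$ is independent of $\mathcal F_{k-1}$. Thus $\mathbb E[\xi_k|\mathcal F_{k-1}]=B\xi_{k-1}$. For each $f\in\Phi$, Lemma 4.3 therefore applies to $Y_k:=f(\xi_k)\in[0,1]$ with $S=f(M)$, and gives

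$$\mathbb P\Big(|f(M)|>\sqrt{TL/2}\Big)\le2e^{-L}=\frac{\delta}{nN}.$$

A union bound over the $nN$ elements of $\Phi$ and Lemma 4.2 show that, with probability at least $1-\delta$,

$$\bar\ell_2(\eta_{\mathcal C},\eta_T)\le\sqrt{2V_{\max}}\,\bar\beta\left(\frac{\sqrt\gamma}{T}+\frac12\sqrt{\frac{2L}{T}}\right).\qquad∎$$

*Relation to the original proof.* Several ingredients are already present in [5]. The recursion for $\xi_k$ occurs in the proof of their Lemma 4.3, where it serves only to show that the updates and iterates are probability measures. Evaluating the martingale at the atoms is the idea of their Lemma 4.4. Identity (4.2) can be rearranged into their Lemma 4.5, which they prove by induction.

The simplification comes from reading $\eta_T$ as an average, so that (4.2) is a shift of the summation index, and from keeping the same time index on both terms of its left side. The one-line estimate (4.1) then replaces the inductive error propagation of their Lemma 4.6. With that lemma go the discounted sum over all earlier cumulative errors and the maximal inequality needed to control it (their Lemmas 4.7 and 4.8).

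## 5. Multi-Step Residuals.

Estimate (4.1) costs a factor $\bar\beta$. If $B$ is replaced by $B^m$ with $m\approx\bar\beta$, this cost becomes a constant, while the bound on the noise grows only by $\sqrt m$. The latter is shown by splitting the sum into residue classes, as Hoeffding [8] did for $m$-dependent variables.

*Proof of Theorem 3.2.* Put $\rho:=\sqrt\gamma$ and $m:=\lceil\bar\beta\rceil$. Since $N\ge2$, we have $L>1$. If $T<m$, then $T<\bar\beta$, and the claimed bound exceeds the diameter of $\mathcal P$. So let $T\ge m$, and define

$$M':=\sum_{k=1}^T\big(\xi_k-\mathbb E[\xi_k|\mathcal F_{k-m}]\big).$$

The conditional expectation equals $B^k\xi_0$ for $k\le m$ and $B^m\xi_{k-m}$ for $k>m$. In place of (4.2), we obtain

$$T(\eta_T-B^m\eta_T)=M'+\sum_{k=1}^mB^k\big(\xi_0-B^{m-k}\xi_{T-m+k}\big).$$

The $k$th term of the last sum has seminorm at most $\rho^k\sqrt{2V_{\max}}$, and $\sum_{k=1}^m\rho^k=\rho\bar\beta(1-\rho^m)$. As $B^m$ is a $\rho^m$-contraction fixing $\eta_{\mathcal C}$, the argument for (4.1) yields

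$$\|\eta_T-\eta_{\mathcal C}\|\le\frac{\|\eta_T-B^m\eta_T\|}{1-\rho^m}\le\frac{\sqrt{2V_{\max}}}{T}\left(\rho\bar\beta+\frac{\max_f|f(M')|}{1-\rho^m}\right). \tag{5.1}$$

Fix $f\in\Phi$ and write $f(M')=S_1+\dots+S_m$, where $S_j$ collects the $T_j$ terms with $k\equiv j\pmod m$. Lemma 4.3 applies to $S_j$ with the filtration $\mathcal F_{j-m},\mathcal F_j,\mathcal F_{j+m},\dots$. By Hölder's inequality,

$$\mathbb E[e^{\lambda f(M')}]\le\prod_{j=1}^m\big(\mathbb E[e^{m\lambda S_j}]\big)^{1/m}\le\prod_{j=1}^me^{\lambda^2mT_j/8}=e^{\lambda^2mT/8}.$$

Markov's inequality with $\lambda=\pm4t/(mT)$ gives $\mathbb P(|f(M')|>t)\le2e^{-2t^2/(mT)}$. By a union bound, with probability at least $1-\delta$,

$$\max_{f\in\Phi}|f(M')|\le\sqrt{mTL/2}. \tag{5.2}$$

Finally, let $u:=m/\bar\beta\in[1,2]$. Then $\rho^m=(1-1/\bar\beta)^m\le e^{-u}$, and

$$2(1-\rho^m)\ge2(1-e^{-u})\ge\frac{1+u}{2}\ge\sqrt u.$$

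The middle inequality holds at $u=1$ and $u=2$, and hence in between by concavity. On the event (5.2), the last fraction in (5.1) is therefore at most $2\sqrt{mTL/(2u)}=\sqrt{2\bar\beta TL}$, which proves the theorem. ∎

*Proof of Corollary 3.3.* Let $C:=6.53$. Since $L>1$ and $\epsilon\le\sqrt{V_{\max}}$, the bound of Theorem 3.2 is at most

$$\frac{\sqrt2\,\epsilon^2}{CL\sqrt{V_{\max}}}+\frac{2\epsilon}{\sqrt C}\le\Big(\frac{\sqrt2}{C}+\frac2{\sqrt C}\Big)\epsilon\le\epsilon.\qquad∎$$

## 6. Conclusions.

The PAC bound of Böck and Heitzinger was derived in three steps: the SCPE iterate is an average, its Bellman residual telescopes, and the remaining martingale has bounded increments. The argument halves the leading term of the bound. Its multi-step version lowers the sample complexity in the Cramér distance from $\tilde{\mathcal O}(n\beta^3/\epsilon^2)$ to $\tilde{\mathcal O}(n\beta^2/\epsilon^2)$.

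The first two steps rely on the linearity of the Bellman operator of a fixed policy. Policy control, which was left open in [5], is not addressed here.
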